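# Variational Convexity from Local Monotonicity: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Rockafellar characterizes the variational $s$-convexity of a closed proper function by uniform quadratic growth and by local monotonicity properties of its subgradients. Examples show that its statement needs two amendments. Regularity of the reference subgradient cannot be omitted from the conditions of local maximal monotonicity, and for $s<0$ maximality cannot be required relative to a product of convex neighborhoods. The amended theorem is given a short proof, for every real $s$, based on one penalized minimization. The proof extends to Hilbert spaces.

**Keywords:** *variational convexity, prox-regularity, local maximal monotonicity, uniform quadratic growth, regular subgradients*

## 1 Introduction and statement of the theorems

Prox-regularity [8] and variational convexity [9] both describe functions that behave like convex ones, up to a quadratic term, near a given point and subgradient. Rockafellar [10, Theorem 1] placed them on a single scale and tied them to monotonicity of the subgradient mapping. Our aim is a short proof of that theorem. **It cannot be proved exactly as stated in [10], because that statement is false in two respects.** We give a counterexample for each and prove all the rest.

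Let $f:\mathbb R^n\to(-\infty,\infty]$ be closed (lower semicontinuous) and proper. As in [11], $v$ is a *regular* subgradient at $x\in\operatorname{dom}f$, written $v\in\widehat\partial f(x)$, when $f(x')\ge f(x)+\langle v,x'-x\rangle+o(|x'-x|)$. We write $v\in\partial f(x)$ when there are $x^\nu\to x$ and $v^\nu\to v$ with $f(x^\nu)\to f(x)$ and $v^\nu\in\widehat\partial f(x^\nu)$.

Fix $\bar v\in\partial f(\bar x)$ and $s\in\mathbb R$. A *localization* of $\partial f$ is a set
$$
G(\mathcal W,\rho)=\{(x,v)\in\mathcal W\mid v\in\partial f(x),\ f(x)<\rho\},
$$
where $\mathcal W$ is a neighborhood of $(\bar x,\bar v)$ and $\rho>f(\bar x)$. The letters $\mathcal X$ and $\mathcal V$ denote convex neighborhoods of $\bar x$ and $\bar v$.

The function $f$ has *uniform quadratic growth at level $s$* if, for some $\mathcal X$, $\mathcal V$ and $\rho$,
$$
f(x')\ge f(x)+\langle v,x'-x\rangle+\frac s2|x'-x|^2 \tag{1.1}
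$$
whenever $x'\in\mathcal X$ and $(x,v)\in G(\mathcal X\times\mathcal V,\rho)$. Prox-regularity at level $r$ is this property with $s=-r$.

A function is *$s$-convex* on $\mathcal X$ if subtracting $\frac s2|\cdot|^2$ makes it convex there. We call $f$ *variationally $s$-convex* if, for some $\mathcal X$, $\mathcal V$ and $\rho$, there is a closed proper $\widehat f$, $s$-convex on $\mathcal X$, such that
$$
\begin{gathered}
\widehat f\le f\ \text{ on }\mathcal X,\qquad (\mathcal X\times\mathcal V)\cap\operatorname{gph}\partial\widehat f=G(\mathcal X\times\mathcal V,\rho),\\
\widehat f(x)=f(x)\ \text{ for all }(x,v)\in G(\mathcal X\times\mathcal V,\rho).
\end{gathered}\tag{1.2}
$$

Two pairs $(x,v)$ and $(x',v')$ are *$s$-related* if
$$
\langle v'-v,x'-x\rangle\ge s|x'-x|^2 .
$$
A set is *$s$-monotone* if any two of its members are $s$-related. An $s$-monotone localization $G(\mathcal W,\rho)$ is *max $s$-monotone* if it contains every $(x,v)\in\mathcal W$ that is $s$-related to all its members. It is *$f$-attentively max $s$-monotone* if it contains every such pair having $f(x)<\rho$. When $s=0$ we drop the prefix $s$.

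**Theorem 1** (amended equivalence). *For closed proper $f$, $\bar v\in\partial f(\bar x)$ and any $s\in\mathbb R$, the following are equivalent.*

(a) *$f$ is variationally $s$-convex at $\bar x$ for $\bar v$.*

(b) *$f$ has uniform quadratic growth at level $s$ at $\bar x$ for $\bar v$.*

(c′) *Some localization is max $s$-monotone, and $\bar v\in\widehat\partial f(\bar x)$.*

(c) *Some localization is $f$-attentively max $s$-monotone, and $\bar v\in\widehat\partial f(\bar x)$.*

(d) *Some localization is $s$-monotone, and $\bar v\in\widehat\partial f(\bar x)$.*

(e) *Some localization $G(\mathcal X\times\mathcal V,\rho)$ is $s$-monotone, where $\mathcal V$ contains the open ball of radius $R>0$ around $\bar v$ and*
$$
\liminf_{x\to\bar x,\ x\ne\bar x}\frac{f(x)-f(\bar x)-\langle\bar v,x-\bar x\rangle}{|x-\bar x|}>-R. \tag{1.3}
$$

*When $s\ge0$, the neighborhood $\mathcal W$ in* (c′) *and* (c) *can be taken to be a product of open balls.*

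Conditions (a), (b) and (d) are those of [10]. In particular, the corollary drawn there remains valid.

**Corollary** (prox-regularity). *A closed proper $f$ is prox-regular at level $r$ at $\bar x$ for $\bar v$ if and only if it is variationally $(-r)$-convex there.*

Condition (e) is an addition, which measures how far regularity can be relaxed. The amendments concern (c′) and (c). In [10] these carry no regularity assumption, and $\mathcal W$ is a product $\mathcal X\times\mathcal V$ for every $s$. Both changes are needed.

**Theorem 2** (counterexamples). *Let $\bar x=0$ and $\bar v=0$.*

(i) *On $\mathbb R^n$ with $n\ge2$, let $f(x)=2\min\{|x_1|,|x_2|\}-x_2$, and let $\mathcal X$ and $\mathcal V$ be the open unit ball. Then $0\in\partial f(0)$, and $G(\mathcal X\times\mathcal V,\rho)$ is max monotone for every $\rho>0$. However, $0\notin\widehat\partial f(0)$, and* (a) *and* (b) *fail at every level. The lower limit in* (1.3) *equals $-1$, so the inequality there must be strict.*

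(ii) *On $\mathbb R$, let $f(x)=|x|-|x|^{3/2}$ and $s=-1$. Then* (b) *holds, but no localization $G(\mathcal X\times\mathcal V,\rho)$ is max $s$-monotone, even $f$-attentively.*

Part (i) shows that the regularity assumption attached to (c) in [9] was not superfluous. The versions of the theorem quoted in [3, Theorem 2.7] and [7, Proposition 2.2] retain regularity and are covered by Theorem 1. The version in [1, Theorem 2.1] needs the same amendments as [10].

The case $s\ge0$ goes back to [9], whose proof has a difficulty described in [10]. The argument of [10] passes from (d) to (a) through maximal monotonicity without regularity, which is the implication refuted by Theorem 2(i). Our proof uses nothing from either argument as a premise. It needs no conjugate functions, maximal monotone extensions, Minty parameterization, density of proximal subgradients or connectedness. One lemma yields growth and maximality together.

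Several ingredients have precedents. Identifying the minimizer of a perturbed function through monotonicity is done in [8] with a quadratic perturbation and in [10] with a smooth radial one. Building $\widehat f$ as a supremum of minorants comes from [9]; see also [3, Remark 2.8]. The global principle that a pair related to the whole subgradient graph satisfies the subgradient inequality is in Jules and Lassonde [5], and Ivanov and Zlateva [4] prove it with barrier functions. Example (i) adapts the familiar fact that the union of two coordinate axes has limiting normals that are not regular.

The simplification comes from the choice of perturbation. Its slope is bounded, so the subgradients it produces stay in the localization. It also flattens out on a fixed ball, so it can be removed in the limit without shrinking the neighborhoods or changing $s$.

**Theorem 3** (Hilbert spaces). *Theorem 1 holds in any real Hilbert space, with $\partial f$ defined as above but with $v^\nu\to v$ weakly.*

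It is asked in [10] whether the prox-regularity assumption can be removed from the infinite-dimensional equivalence of (a) and (c) in [6, Theorem 6.6]. By Theorem 2(i) it cannot simply be deleted. By Theorem 3 it can be weakened, in Hilbert spaces, to regularity of $\bar v$.

## 2 Proving the theorems

### The counterexamples

For Theorem 2(i), write $f=\min\{f_1,f_2\}$ with the convex functions $f_i(x)=2|x_i|-x_2$. Let $e_1,e_2$ be the first two coordinate vectors and $L=\{x\mid x_2=0\}$. A regular subgradient of $f$ at $x$ is a subgradient of each $f_i$ with $f_i(x)=f(x)$. Taking limits gives $\partial f(x)\subset\partial f_1(x)\cup\partial f_2(x)$.

Every subgradient of $f_1$ has second coordinate $-1$, so it lies outside $\mathcal V$. Off $L$, the gradient of $f_2$ is $e_2$ or $-3e_2$, also outside $\mathcal V$. On $L$ we have $\partial f_2(x)=\{te_2\mid -3\le t\le1\}$. Moreover $f=f_2$ near every point of $L$ with $x_1\ne0$, such points are dense in $L$, and $f=0$ on $L$. Therefore
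$$
G(\mathcal X\times\mathcal V,\rho)=(L\cap\mathcal X)\times(L^\perp\cap\mathcal V).
$$

This set contains $(0,0)$ and is monotone. Suppose $(x,v)\in\mathcal X\times\mathcal V$ is related to all its members. Testing against $(x-x_2e_2,\,te_2)$ gives $x_2(v_2-t)\ge0$ for all $t\in(-1,1)$, so $x_2=0$. Testing against $(x',v_2e_2)$ for all $x'\in L$ near $x$ then gives $v\in L^\perp$. Hence the set is max monotone.

On the other hand, $f(x)\ge-|x|$ and $f(te_2)=-t$. The lower limit in (1.3) is thus $-1$, and $0\notin\widehat\partial f(0)$. This excludes (a) and (b), by the elementary implications (a)⇒(b)⇒(d) below. ∎

The example also locates a faulty step in [10]. The proof there takes as relatively closed the set $\mathcal C_r$ of vectors $y=v+rx$, with $(x,v)$ in the localization, for which $x$ is the only minimizer of $f+\frac r2|\cdot|^2-\langle y,\cdot\rangle$. Let $r>2$ and $y=te_1$ with $1\le t<2$. Using $f_2$ in place of $f$ gives the minimum $-t^2/(2r)$, at $(t/r)e_1$. Using $f_1$ gives $-1/(2r)$, at $e_2/r$. So $te_1\in\mathcal C_r$ for $1<t<2$, but uniqueness is lost at $t=1$.

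For Theorem 2(ii), note that $\partial f(0)=[-1,1]$ and $f'(x)=1-\frac32\sqrt x$ for $x>0$. With $\mathcal X=(-\frac19,\frac19)$ and $\mathcal V=(-\frac12,\frac12)$, the localization is $\{0\}\times\mathcal V$ and $f\ge\frac12|\cdot|$ on $\mathcal X$. Thus (b) holds.

Now let $G=G(\mathcal X\times\mathcal V,\rho)$ be any $(-1)$-monotone localization over intervals, and put $b=\sup\mathcal V$. If $b\ge1$, then $G$ contains $(x,f'(x))$ for all small $x>0$, which is impossible because $f''(x)\to-\infty$ as $x\searrow0$. So $b<1$, and $G\supset\{0\}\times[0,b)$.

Choose $t\in\mathcal X\cap(0,b)$ so small that $f(t)<\rho$ and $f'>b$ on $(0,t]$. The pair $(t,b-t)$ lies in $\mathcal X\times\mathcal V$ but not in $G$. It is $(-1)$-related to $(x,v)\in G$ exactly when $(x-t)(v+x-b)\ge0$. For $x\le0$ this holds because $v\le b$. Otherwise $x>t$, and comparing $(x,v)$ with $(0,w)\in G$ as $w\nearrow b$ gives $v+x\ge b$. Hence $G$ is not maximal in either sense. ∎

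### The penalty argument

All the work for Theorem 1 is in the next lemma.

**Lemma** (growth and maximality together). *Let $g$ be closed and proper with $g(0)=0$, and let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be a monotone set containing $(0,0)$. Suppose that, for some $\eta>0$ and $0\le\varepsilon<\beta$,*
$$
g(z)\ge-\varepsilon|z|\quad\text{when } |z|\le\eta, \tag{2.1}
$$
$$
(z,w)\in\Gamma\quad\text{when } w\in\widehat\partial g(z),\ \ |z|<\eta,\ \ |w|<\beta,\ \ g(z)<\eta. \tag{2.2}
$$
*Let $U=\{z\mid |z|<\delta\}$ and $\Gamma_0=\Gamma\cap(U\times U)$. If $\delta>0$ is small enough, then every $(x,v)\in U\times U$ that is related to all members of $\Gamma_0$ belongs to $\Gamma_0$ and satisfies*
$$
g(x')\ge g(x)+\langle v,x'-x\rangle\quad\text{for all }x'\in U. \tag{2.3}
$$

**Proof.** Fix $\kappa\in(\varepsilon,\beta)$, and take $\delta>0$ so small that
$$
\delta\le\min\{1,\ \kappa/2,\ \beta-\kappa\},\qquad \kappa\delta<(\kappa-\varepsilon-\delta)\eta. \tag{2.4}
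$$
In particular $\delta<\eta$. For integers $k\ge2$, define
$$
h_k(z)=\kappa\,(\delta^k+|z|^k)^{1/k}.
$$
Then $h_k(0)=\kappa\delta$ and $h_k(z)\ge\kappa\max\{\delta,|z|\}$. The gradient $\nabla h_k(z)$ is a nonnegative multiple of $z$, of length
$$
|\nabla h_k(z)|=\kappa\left(\frac{|z|^k}{\delta^k+|z|^k}\right)^{1-1/k}.
$$
This length increases strictly with $|z|$, so $h_k$ is strictly convex. The length is always less than $\kappa$, and it is at least $\kappa/2$ outside $U$. For $z\in U$, we have $h_k(z)\to\kappa\delta$ and $\nabla h_k(z)\to0$ as $k\to\infty$.

For $y\in U$, consider the problem
$$
\text{minimize } g(z)+h_k(z)-\langle y,z\rangle\ \text{ subject to } |z|\le\eta. \tag{2.5}
$$
It has a solution by compactness. We claim that
$$
\text{every solution } z \text{ has } (z,w)\in\Gamma_0,\ \text{ where } w=y-\nabla h_k(z). \tag{2.6}
$$

Comparing $z$ with the origin gives $g(z)+h_k(z)\le\kappa\delta+\delta|z|$. With (2.1) and $h_k(z)\ge\kappa|z|$, this yields $(\kappa-\varepsilon-\delta)|z|\le\kappa\delta$, so $|z|<\eta$ by (2.4). With $h_k(z)\ge\kappa\delta$, it yields $g(z)\le\delta|z|<\eta$. Since $z$ is an interior minimizer, $w\in\widehat\partial g(z)$. Also $|w|<\delta+\kappa\le\beta$. Hence $(z,w)\in\Gamma$ by (2.2).

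Monotonicity against $(0,0)$ now gives $\langle w,z\rangle\ge0$, and so $\langle w,\nabla h_k(z)\rangle\ge0$. Therefore
$$
|w|^2+|\nabla h_k(z)|^2\le|w+\nabla h_k(z)|^2=|y|^2<\delta^2 .
$$
Thus $w\in U$. Likewise $|\nabla h_k(z)|<\delta\le\kappa/2$, which forces $z\in U$. This proves (2.6).

Let $(x,v)\in U\times U$ be related to all members of $\Gamma_0$. For all large $k$, the vector $y=v+\nabla h_k(x)$ lies in $U$. Solve (2.5) for this $y$. By (2.6),
$$
0\le\langle w-v,z-x\rangle=-\langle\nabla h_k(z)-\nabla h_k(x),z-x\rangle .
$$
Strict convexity forces $z=x$, and then $w=v$. So $(x,v)\in\Gamma_0$ and $x$ solves (2.5). The latter gives, for every $x'\in U$,
$$
g(x')\ge g(x)+\langle v+\nabla h_k(x),x'-x\rangle+h_k(x)-h_k(x').
$$
Letting $k\to\infty$ yields (2.3). ∎

### The equivalences

We prove (a)⇒(b)⇒(d)⇒(e)⇒(c′)⇒(c)⇒(d), and (e)⇒(a).

Recall that if a function is $s$-convex on an open convex set, its subgradients there satisfy (1.1) on that set. For regular subgradients this follows from difference quotients along segments, and it persists in the limits defining general subgradients.

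For (a)⇒(b), shrink $\mathcal X$ to be open, apply this fact to $\widehat f$, and use (1.2). For (b)⇒(d), adding two instances of (1.1) gives $s$-monotonicity, and (1.1) at $(\bar x,\bar v)$ gives regularity. For (d)⇒(e), shrink $\mathcal W$ to a product of balls and note that regularity makes the lower limit in (1.3) nonnegative. The implications (c′)⇒(c)⇒(d) are immediate.

Assume now (e), with $G=G(\mathcal X\times\mathcal V,\rho)$. Define
$$
\begin{gathered}
g(z)=f(\bar x+z)-f(\bar x)-\langle\bar v,z\rangle-\frac s2|z|^2,\\
A(x,v)=\big(x-\bar x,\ v-\bar v-s(x-\bar x)\big).
\end{gathered}
$$
The affine bijection $A$ carries $\operatorname{gph}\widehat\partial f$ onto $\operatorname{gph}\widehat\partial g$. Two pairs are $s$-related exactly when their images are related, and (1.1) for $f$ becomes the inequality in (2.3) for $g$. In particular, $\Gamma=A(G)$ is monotone and contains $(0,0)$.

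Choose $0<\varepsilon<\beta<R$ with the lower limit in (1.3) greater than $-\varepsilon$. Then (2.1) holds for small $\eta$. So does (2.2), because for $(z,w)$ as in (2.2), the pair $(x,v)=A^{-1}(z,w)$ satisfies
$$
|x-\bar x|<\eta,\qquad |v-\bar v|<\beta+|s|\eta,\qquad f(x)<f(\bar x)+\eta+|\bar v|\eta+\tfrac12|s|\eta^2,
$$
and thus lies in $G$ when $\eta$ is small.

Apply the lemma with $\delta$ so small that $\mathcal W=A^{-1}(U\times U)$ lies in $\mathcal X\times\mathcal V$. It says that $G_0=G(\mathcal W,\rho)$ is max $s$-monotone. It also says that all members of $G_0$ satisfy (1.1) for all $x'\in\bar x+U$. In particular $\bar v$ is regular, and (c′) holds.

To obtain (a), set
$$
\widehat f(x')=\sup_{(x,v)\in G_0}\Big\{f(x)+\langle v,x'-x\rangle+\frac s2|x'-x|^2\Big\}.
$$
By (1.1), $\widehat f\le f$ on $\bar x+U$. Since $\widehat f-\frac s2|\cdot|^2$ is a supremum of affine functions, $\widehat f$ is closed, proper and $s$-convex on the whole space. For $(x,v)\in G_0$, the term indexed by $(x,v)$ shows that $\widehat f(x)=f(x)$ and $v\in\partial\widehat f(x)$.

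Thus $\mathcal W\cap\operatorname{gph}\partial\widehat f$ is an $s$-monotone set containing $G_0$, and by maximality it equals $G_0$. Intersecting with a product of balls around $(\bar x,\bar v)$ inside $\mathcal W$ gives (1.2).

Finally, if $s\ge0$, then (e) also holds at level $0$ with the same $G$. At that level the construction gives $\mathcal W=(\bar x+U)\times(\bar v+U)$, with $G(\mathcal W,\rho)$ max monotone. This set is $s$-monotone, being part of $G$, and any $s$-monotone enlargement of it would be monotone. So it is max $s$-monotone. Theorem 1 is proved. ∎

### Hilbert spaces

Finite dimensionality was used only to obtain a solution of (2.5) for $y=v+\nabla h_k(x)$. For Theorem 3 it therefore suffices to show that $x$ is such a solution.

We use Stegall's minimization principle [2, Chapter 1, Theorem 4.2]: if a lower semicontinuous function on a Hilbert space is bounded below, and somewhere finite, on a closed bounded set, then for a dense set of vectors $y'$ its difference with $\langle y',\cdot\rangle$ attains a minimum on that set.

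By (2.1), the principle provides $y^\nu\to y$ in $U$ for which (2.5) has solutions $z^\nu$. Claim (2.6) applies to them, so $(x,v)$ is related to $(z^\nu,y^\nu-\nabla h_k(z^\nu))$. This means that
$$
\langle\nabla h_k(z^\nu)-\nabla h_k(x),z^\nu-x\rangle\le\langle y^\nu-y,z^\nu-x\rangle\to0 .
$$
Write $h_k=\psi(|\cdot|)$, where $\psi'$ is strictly increasing and $\psi'(0)=0$. The left side is at least
$$
\big(\psi'(|z^\nu|)-\psi'(|x|)\big)\big(|z^\nu|-|x|\big)+\frac{\psi'(|x|)}{|x|}\big(|z^\nu||x|-\langle z^\nu,x\rangle\big),
$$
with the second term omitted if $x=0$. Both terms are nonnegative, so both tend to $0$. Hence $|z^\nu|\to|x|$ and $\langle z^\nu,x\rangle\to|x|^2$, which gives $z^\nu\to x$ in norm. By lower semicontinuity of $g$, the limit $x$ solves (2.5) for $y$. The rest of the proof is unchanged. ∎
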